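\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand\E{\mathbb{E}}
\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\R{\mathcal{R}}
\newcommand\G{\mathcal{G}}
\newcommand\cE{\mathcal{E}}
\newcommand\one{\mathbf{1}}
\newcommand\piref{\pi_{\mathrm{ref}}}
\newcommand\dpref{d_{\mathrm{PREF}}}
\newcommand\err{\mathrm{err}}
\newcommand\cmp{\mathrm{cmp}}

\title{A theory of inference-time alignment from preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classes of real-valued rewards can be learned for inference-time alignment from pairwise preferences, and how many preferences are needed.
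The learner must select a response that a fresh draw from the reference policy almost never improves upon. No coverage assumption is made, and the noise in the preferences is restricted only by strong stochastic transitivity.
We introduce the preference dimension $d$ of a reward class and prove that the class is learnable exactly when $d$ is finite.
For every class, $\widetilde O(d/\epsilon^2)$ comparisons and $\widetilde O(1/\epsilon)$ test-time candidates give error $\epsilon$, and with subexponentially many candidates this sample size is optimal up to logarithmic factors.
For some classes it is optimal even without noise.
We also prove that every learnable class can be learned by fitting one scalar reward model and running Best-of-$N$, and that this pipeline attains the optimal worst-case rate for noiseless preferences.
These results answer two questions of Hanneke, Wang and Xu, who characterized learnability for binary rewards.
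\end{abstract}

\section{Introduction}
A language model is commonly aligned by showing an annotator two of its responses and recording which one is better. At test time, the model generates several candidates, and a rule learned from the recorded comparisons selects one. Usually this rule is Best-of-$N$: return the candidate to which a learned reward model gives the highest score.

Hanneke, Wang and Xu \cite{HWX26} recently began a distribution-free theory of this process. In their model, rewards are binary and observed directly, and the reference policy produces a good response with probability at least $\gamma$. They proved that learnability is characterized by the \emph{alignment dimension}. They posed the case of real-valued rewards observed through preferences as an open problem, and asked what must be assumed about the reference policy there \cite[Section 6.3]{HWX26}. Since their learner runs a tournament, they also asked whether learning a real-valued reward and maximizing it is always enough \cite[Section 4.2]{HWX26}.

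\begin{question}\label{q:main}
Which real-valued reward classes can be learned from pairwise preferences, and from how many? Does a reward model with Best-of-$N$ learn all of them?
\end{question}

The binary theory works by learning to compare two responses. For real-valued rewards, this route meets two obstacles. The class of comparisons can have infinite VC dimension even when alignment is easy. Moreover, a selector depends on rare comparisons among the very best responses, so a bound on the average comparison error does not yield the right rate.

We answer Question~\ref{q:main} as follows. Learnability is characterized by a new combinatorial parameter, the \emph{preference dimension} $d$, and nothing needs to be assumed about the reference policy. With polynomially many candidates and unknown, prompt-dependent noise, the sample complexity of every class is $\widetilde\Theta(d/\epsilon^2)$. The main step is a deterministic inequality about stochastically transitive matrices (Lemma~\ref{lem:hedge}). It says over how many of the apparently best candidates a learner should randomize, so that it can incur a large error only when the next comparison is informative. Finally, scalar reward models are universal: any learnable class is learned by Best-of-$N$ with a reward model computed from the comparisons alone.

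\section{Preliminaries}\label{sec:prelim}
Let $\X$ and $\Y$ be countable sets of prompts and responses, and let $\R\subseteq\mathbb{R}^{\X\times\Y}$ be a nonempty reward class. An \emph{instance} consists of a target $r^*\in\R$, a prompt distribution $\mathcal{D}_X$, a reference policy $\piref(\cdot|x)$, and an \emph{annotator} $p:\X\times\Y\times\Y\to[0,1]$. All four are unknown. The training sample $S_m$ consists of $m$ independent copies of $(X,Y^{(0)},Y^{(1)},\sigma)$, where
\[
X\sim\mathcal{D}_X,\qquad Y^{(0)},Y^{(1)}\overset{\text{i.i.d.}}{\sim}\piref(\cdot|X),\qquad \sigma\sim\mathrm{Bernoulli}\big(p(X,Y^{(0)},Y^{(1)})\big).
\]
The label $\sigma=1$ is a vote for the first response. The \emph{margin} of $a$ over $b$ is $\Delta(x,a,b)=p(x,a,b)-p(x,b,a)$. We assume that the annotator is \emph{monotone}:
\begin{equation}\label{eq:monotone}
r^*(x,a)\ge r^*(x,b)\quad\Longrightarrow\quad \Delta(x,a,c)\ge\Delta(x,b,c)\ \text{ for all }c\in\Y.
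\end{equation}
This is strong stochastic transitivity with respect to $r^*$. It implies that $\Delta(x,a,b)>0$ only if $r^*(x,a)>r^*(x,b)$. It holds for the \emph{noiseless} annotator $p(x,a,b)=\one[r^*(x,a)>r^*(x,b)]$. More generally, it holds for $p(x,a,b)=F_x(r^*(x,a)-r^*(x,b))$ with arbitrary nondecreasing links $F_x$, which includes the Bradley--Terry model.

The learner may draw additional unlabeled responses from $\piref$ at the training prompts. At test time it receives a \emph{slate}, namely a prompt $X\sim\mathcal{D}_X$ with $k$ independent responses from $\piref(\cdot|X)$, and selects one of these responses, $\hat Y$. Its error is
\[
\err=\E\big[\Delta(X,Y',\hat Y)_+\big],
\]
where $Y'\sim\piref(\cdot|X)$ is a fresh response, $t_+=\max\{t,0\}$, and the expectation includes the training sample.

\begin{definition}[\textbf{Preference learnability}]
A class $\R$ is \underline{preference learnable} if for every $\epsilon>0$ there are $m,k<\infty$ and a learner with $\err\le\epsilon$ on every instance. A \underline{reward-modeling learner} computes a function $f:\X\times\Y\to\mathbb{R}$ from $S_m$ and its internal randomness only, and at test time returns any candidate maximizing $f(X,\cdot)$.
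\end{definition}

\begin{remark}
For the noiseless annotator, $\err=\Pr[r^*(X,Y')>r^*(X,\hat Y)]$. This is the win-rate criterion of \cite[Section 6.3]{HWX26}, applied to selection, with ties not counted as failures. If moreover the rewards are binary and good responses have probability at least $\gamma$, then $\Pr[r^*(X,\hat Y)=0]\le\err/\gamma$. For any annotator, a policy $\pi\le B\piref$ has expected margin at most $B\cdot\err$ over $\hat Y$, for all $B$ simultaneously. By Markov's inequality, an $(\epsilon,\delta)$ definition gives the same learnable classes.
\end{remark}

\subsection{Main results}

\begin{definition}[\textbf{Preference dimension}]\label{def:dim}
Triples $(x_i,y_i^{(0)},y_i^{(1)})$, $i\in[d]$, are \underline{preference shattered} by $\R$ if for every $v\in\{0,1\}^d$ there is $r_v\in\R$ such that
\[
r_v\big(x_i,y_i^{(v_i)}\big)>r_v\big(x_j,y_j^{(1-v_j)}\big)\qquad\text{for all }i,j\in[d]\text{ with }x_i=x_j.
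\]
The \underline{preference dimension} $\dpref(\R)$ is the supremum of all such $d$.
\end{definition}

Thus every winner must beat every loser at the same prompt, including those of other pairs. For binary classes, $\dpref$ equals the alignment dimension.

\begin{theorem}\label{thm:char}
For every reward class $\R$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\dpref(\R)<\infty$.
\item $\R$ is preference learnable when the annotator is noiseless.
\item $\R$ is preference learnable.
\item $\R$ is preference learnable by a reward-modeling learner.
\end{enumerate}
\end{theorem}

Below, $C$ and $c$ denote positive universal constants that may change from line to line, and $\widetilde O$ hides polylogarithmic factors.

\begin{theorem}\label{thm:rate}
Let $1\le d=\dpref(\R)<\infty$ and $0<\epsilon\le c$.
\begin{enumerate}[label=(\alph*)]
\item There is a learner with $\err\le\epsilon$ on every instance that uses
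\[
m\le C\,\frac{d}{\epsilon^2}\log^5\frac d\epsilon\qquad\text{and}\qquad k\le \frac{C}{\epsilon}\log^2\frac1\epsilon .
\]
\item Every learner with $\err\le\epsilon$ on every instance has $k\ge1/(4\epsilon)$. If $k\le e^{c/\epsilon}$, it also has $m\ge c\,d/(\epsilon^2\log k)$.
\item For some class of preference dimension $d$, one needs $m\ge c\,d/\epsilon^2$ for every $k$, even when the annotator is noiseless.
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for each class. Parts (a) and (c) show that, for the hardest classes, arbitrary monotone noise costs only logarithmic factors.

\begin{theorem}\label{thm:rm}
Let $\dpref(\R)\le d$, where $1\le d<\infty$.
\begin{enumerate}[label=(\alph*)]
\item For the noiseless annotator and $m\ge4$, one reward-modeling learner satisfies, for all $k\ge2$,
\[
\err\le\frac3k+C\,\frac{d\,k\log k\,\log^3m}{m}.
\]
In particular, it reaches error $\epsilon$ with $k=O(1/\epsilon)$ and $m=\widetilde O(d/\epsilon^2)$.
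\item A reward-modeling learner reaches error $\epsilon$ on every instance with $k=O(1/\epsilon)$ and $m=\widetilde O(d/\epsilon^8)$. In place of \eqref{eq:monotone}, it suffices here that $\Delta(x,a,b)>0$ implies $r^*(x,a)>r^*(x,b)$.
\end{enumerate}
\end{theorem}

\section{Related works}

\paragraph{Alignment with unknown rewards.}
The closest works are \cite{HWX26} and \cite{LZS26}. From \cite{HWX26} we take the view of a reward as a partial concept on pairs, the tournament argument, and the distribution used in the lower bounds.
Li et al.\ \cite{LZS26} showed that finite alignment dimension suffices when each prompt carries a single reward bit. They use $\widetilde O(d/(\gamma^4\epsilon^2))$ bits to fail with probability at most $\epsilon$, and they give a scale-sensitive extension of this bound to $[0,1]$-valued rewards. Their binary feedback is the monotone annotator $p(x,a,b)=r^*(x,a)$. Hence Theorem~\ref{thm:rate}(a) improves their bound to $\widetilde O(d/(\gamma^2\epsilon^2))$ at constant confidence, using more unlabeled responses and a larger slate.

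\paragraph{Best-of-$N$ and RLHF.}
Huang et al.\ \cite{HBL25} and Sriraman and Block \cite{SB26} analyze selection when a reward model of known accuracy is given. In particular, \cite{SB26} bounds the win-rate regret of Best-of-$N$ by roughly $N$ times the pairwise error, plus a coverage term. The last step of our proof of Theorem~\ref{thm:rm} is of the same kind. Guarantees for learning the reward, such as \cite{ZJJ23}, typically assume a known link and a parametric class.

\paragraph{Ranking and multiple correct answers.}
Agarwal and Roth \cite{AR05} gave a necessary condition and a sufficient condition for learning bipartite ranking functions. Balcan et al.\ \cite{BBB08} convert a comparator into a ranking by a tournament on the test items. A reward model must instead be fixed before these items are seen. Shah et al.\ \cite{SBGW17} study the estimation of stochastically transitive matrices in Frobenius norm. That independent sampling within a pair can make a class of infinite VC dimension learnable is known from high-arity PAC learning \cite{CM24}. Producing one of several correct answers without a reference slate is studied in \cite{JLB25,HMP26}.

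\paragraph{Techniques.}
We use the disambiguation lemma of Alon et al.\ \cite{AHHM21}, and the information-theoretic analysis of posterior sampling of Russo and Van Roy \cite{RVR16}, combined with minimax duality as in \cite{BDKP15}. The random priorities in Lemma~\ref{lem:score} are inspired by min-wise hashing \cite{Bro97}. The enumeration of labelings in Theorem~\ref{thm:rm}(b) follows \cite{HKLM22}.

\section{Examples}
Call a reward $r$ \emph{positive}, \emph{negative} or \emph{tied} on a triple $(x,a,b)$ according to the sign of $r(x,a)-r(x,b)$. A \emph{pattern} of a class $\G$ on a list of triples is the sign vector of a member of $\G$ that has no ties on the list. Let $\cmp(\G)$ be the supremum of the lengths of lists on which $\G$ realizes all patterns. This is the VC dimension of the partial comparison class, and for binary $\G$ it is the alignment dimension. Each of the examples below has a single prompt, which we omit.

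\subsection{The comparison class does not characterize learnability}
\begin{example}\label{ex:cmp}
Let $\Y=\mathbb{N}\times\{0,1\}$, and let $\R$ consist of the rewards $r_v(i,j)=2i+\one[j=v_i]$ for $v\in\{0,1\}^{\mathbb{N}}$.
\end{example}
Here $\cmp(\R)=\infty$. Only the pairs $\{(i,0),(i,1)\}$ can be reversed, and the winner of a lower pair never beats the loser of a higher one. So $\dpref(\R)=1$. If $\piref$ is uniform on the first $\lceil\sqrt m\rceil$ pairs, each pair remains uncompared with probability at least $1/2$. Every learned comparator therefore has worst-case pairwise error $\eta=\Omega(m^{-1/2})$. A bound of the form $1/k+k\eta$ can then give only $m^{-1/4}$, whereas our rate is $\widetilde O(m^{-1/2})$.

\subsection{Scale-sensitive dimensions do not characterize learnability}
\begin{example}
Let $\Y$ be a disjoint union of sets $\Y_n$ of size $2n$. Let $\R$ contain all rewards that take values in $\{0,2^{-n}\}$ on each $\Y_n$.
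\end{example}
This class has a finite cover in the supremum norm at every scale. Yet $\Y_n$ contains $n$ preference-shattered pairs, so the class is not preference learnable.

\subsection{The optimal rate needs monotonicity}
\begin{example}\label{ex:weak}
Let $\Y=\{a_+,c_+,a_-,c_-\}$ and $\R=\{r_+,r_-\}$, where $r_s$ induces the order $a_s>c_s>a_{-s}>c_{-s}$. For $\alpha\le1/2$, let $\piref(a_\pm)=\alpha/2$ and $\piref(c_\pm)=(1-\alpha)/2$. Under $r_s$, let $p=(1+\Delta)/2$, where the only positive margins are $\Delta(a_+,c_+)=\Delta(a_-,c_-)=1$ and $\Delta(c_s,a_{-s})=\alpha$.
\end{example}
The margins have the correct signs but violate \eqref{eq:monotone}. Every response except $a_s$ has error at least $\alpha/4$, so a learner with error $\alpha/16$ identifies $s$ with probability at least $3/4$. The two laws of a training example have Kullback--Leibler divergence $O(\alpha^3)$. Thus, without \eqref{eq:monotone}, a class of two rewards can require $\Omega(\epsilon^{-3})$ comparisons.

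\section{Proof of Theorem~\ref{thm:rate}}
We first reduce $\R$ to a small family of coarse rankings of the slates. We then show how to select from a coarse ranking that may be wrong, and bound the total error by the information gained about the true ranking. In all upper bounds, $d\ge1$ is any integer with $\dpref(\R)\le d$.

\subsection{Coarsening the reward class}
A \emph{coarsening} of $r$ is a function $g$ such that, for every $x$, $g(x,\cdot)$ is a nondecreasing function of $r(x,\cdot)$. This function may depend on $x$. Let $\R_K$ be the class of all coarsenings of members of $\R$ with values in $\{0,\ldots,K\}$. We identify members of $\R_1$ with subsets of $\X\times\Y$ and call them \emph{upper sets}. Definition~\ref{def:dim} says precisely that $\dpref(\R)=\cmp(\R_1)$.

\begin{lemma}\label{lem:dim}
\begin{enumerate}[label=(\roman*),nosep]
\item If $\R$ realizes all patterns on a list of triples with distinct prompts, the list has length at most $d$.
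\item For finite $P\subseteq\X$, the restriction of $\R_1$ to $P\times\Y$ has VC dimension at most $2d+|P|$.
\item $\cmp(\R_K)\le CdK\log(2K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from Definition~\ref{def:dim}. For (ii), take a shattered set of points and pair up points that share a prompt. At most $|P|$ points are left over, and the pairs are preference shattered.

For (iii), suppose that $\R_K$ realizes all patterns on $N\ge3d$ triples. Then so does $\R$, and by (i) the triples involve at most $d$ prompts. By (ii), $\R_1$ has VC dimension at most $3d$ on their at most $2N$ endpoints. Each $g\in\R_K$ is the sum of the $K$ upper sets $\one[g\ge j]$, so Sauer's lemma gives $2^N\le(2eN/(3d))^{3dK}$. Hence $N\le CdK\log(2K)$.
\end{proof}

Logarithmically many levels suffice if they become finer near the top.

\begin{lemma}\label{lem:quantile}
Fix an instance and $k\ge2$, and let $J=\lceil\log_2k\rceil$. There is a coarsening $g^*\in\R_{2J}$ of $r^*$ such that for every prompt $x$ and value $v$, either $r^*(x,\cdot)$ is constant on $\{y:g^*(x,y)=v\}$, or
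\[
\piref(g^*=v\mid x)\le\piref(g^*>v\mid x)+1/k.
\]
\end{lemma}
\begin{proof}
Fix $x$ and omit it. Choose quantiles $t_1\le\cdots\le t_J$ with $\piref(r^*>t_j)\le2^{-j}\le\piref(r^*\ge t_j)$, and set $g^*=\sum_{j=1}^J(\one[r^*\ge t_j]+\one[r^*>t_j])$. With $t_0=-\infty$ and $t_{J+1}=\infty$, each nonempty level of $g^*$ has the form $\{r^*=t_j\}$ or $\{t_j<r^*<t_{j+1}\}$. For $j<J$, the latter set has mass at most $2^{-j}-2^{-j-1}\le\piref(r^*\ge t_{j+1})$. For $j=J$, it has mass at most $2^{-J}\le1/k$.
\end{proof}

The function $g^*$ is unknown to the learner and appears only in the analysis.

\subsection{Layering the slates}
Fix an integer $L\ge2$, and set
\[
h=7L,\qquad k_l=h4^l,\qquad k=k_L,\qquad J=\lceil\log_2k\rceil=O(L).
\]
A \emph{layering} is a map $\lambda:[k]\to\{0,\ldots,L\}$ with $|\{a:\lambda(a)\le l\}|=k_l$ for $0\le l\le L$. Layer $0$ holds the best candidates. A layering \emph{follows} $g$ on a slate if it is obtained by listing the candidates in some nonincreasing order of $g$ and cutting the list after positions $k_0,\ldots,k_L$.

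\begin{lemma}\label{lem:family}
For any $n$ slates there is a set $\cE$ of sequences $(\lambda_1,\ldots,\lambda_n)$ of layerings, depending only on $\R$ and the slates, such that
\[
\log|\cE|\le\Lambda:=CdL\log L\,\log^2(nk),
\]
and for each $g\in\R_{2J}$ some member of $\cE$ follows $g$ on all $n$ slates.
\end{lemma}
\begin{proof}
We use the following result of \cite{AHHM21}. For a partial binary class of VC dimension $D\ge1$ on $N\ge2$ points, there is a set of $N^{O(D\log N)}$ total functions such that each partial concept agrees with one of them wherever it is defined.

Apply this to the comparisons made by $\R_{2J}$ on the $n\binom k2$ pairs of positions within slates, with ties undefined. By Lemma~\ref{lem:dim}(iii), we obtain at most $e^\Lambda$ total functions. Each defines a tournament on every slate. Sort each slate by the number of wins and cut it into layers, and let $\cE$ be the set of resulting sequences.

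Suppose that a tournament extends the comparisons of $g$, and $g(a)>g(b)$. Then $a$ beats every candidate whose value is at most $g(b)$, including $b$, while $b$ can beat only the other such candidates. So $a$ has more wins than $b$, and the layering follows $g$.
\end{proof}

Write $a\rhd_\lambda b$ if $\lambda(b)\ge\lambda(a)+2$. A \emph{margin matrix} is a skew-symmetric matrix $M\in[-1,1]^{k\times k}$. We say that $\lambda$ \emph{fits} $M$ if
\[
a\rhd_\lambda b\quad\Longrightarrow\quad M(a,c)\ge M(b,c)\ \text{ for all }c\in[k].
\]
In that case $a\rhd_\lambda b$ also gives $M(c,a)\le M(c,b)$ and $M(a,b)\ge0$. The margin matrices fitted by $\lambda$ form a convex set containing $0$. The margin matrix of a slate is $M(a,b)=\Delta(X,Y^{(a)},Y^{(b)})$.

\begin{lemma}\label{lem:regular}
Except with probability $\rho\le CL16^{-L}$ over a random slate, every layering that follows $g^*$ fits the margin matrix of the slate.
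\end{lemma}
\begin{proof}
Condition on the prompt, and consider a level $v$ of $g^*$ on which $r^*$ is not constant. Let $N_v$ and $N_{>v}$ count the candidates with $g^*=v$ and $g^*>v$, and let $q_v$ and $q_{>v}$ be the corresponding probabilities. By Lemma~\ref{lem:quantile},
\[
\E\,(3/2)^{N_v-2N_{>v}}=\big(1+\tfrac12q_v-\tfrac59q_{>v}\big)^k\le\big(1+\tfrac1{2k}\big)^k<2.
\]
Since $(2/3)^h\le16^{-L}$, all such levels satisfy $N_v\le2N_{>v}+h$, except with probability $2(2J+1)16^{-L}$.

Assume these inequalities, and let $\lambda$ follow $g^*$. Suppose that $a\rhd_\lambda b$ but $b$ has strictly larger reward $r^*$. Then $a$ and $b$ lie in a common level $v$ on which $r^*$ is not constant. With $l=\lambda(a)$ we have $N_{>v}<k_l$, so the position of $b$ is at most $N_{>v}+N_v\le3k_l+h\le k_{l+1}$. This contradicts $\lambda(b)\ge l+2$. Hence $a\rhd_\lambda b$ implies that the reward of $a$ is at least that of $b$, and \eqref{eq:monotone} finishes the proof.
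\end{proof}

We replace the error by the following quantity, which is linear in $M$:
\[
\ell_\lambda(b,M)=\sum_{a:\ a\rhd_\lambda b}M(a,b).
\]

\begin{lemma}\label{lem:surrogate}
If $\lambda$ fits $M$, then $\sum_aM(a,b)_+\le64h+257\,\ell_\lambda(b,M)$ for every $b$.
\end{lemma}
\begin{proof}
Let $l=\lambda(b)$. Indices $a$ with $\lambda(a)\ge l+2$ contribute nothing, so for $l\le2$ the sum is at most $k_3=64h$. Let $l\ge3$. Indices with $\lambda(a)\le l-2$ contribute exactly $\ell_\lambda(b,M)$. There are at most $k_{l+1}$ remaining indices $a$. Each satisfies $M(a,b)\le M(a',b)$ for all $k_{l-3}$ indices $a'$ with $\lambda(a')\le l-3$, and hence $M(a,b)\le\ell_\lambda(b,M)/k_{l-3}$. Finally, $k_{l+1}/k_{l-3}=256$.
\end{proof}

\subsection{The hedged selection rule}
Suppose that the learner holds a guess $(\lambda',M')$. Selecting from a very small top set is risky, because errors in a few rows of $M'$ are hard to detect. Selecting from a large one is costly if $M'$ has large margins inside it. The next lemma shows that some size balances the two. We write $\|\cdot\|$ for the unnormalized Frobenius norm.

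\begin{lemma}\label{lem:hedge}
If $\lambda'$ fits $M'$, there is a nonempty set $W=W(\lambda',M')\subseteq[k]$ such that, for every layering $\lambda$ and every margin matrix $M$ that it fits,
\[
\frac1{|W|}\sum_{b\in W}\ell_\lambda(b,M)\le256hL+\frac8h\|M-M'\|^2 .
\]
\end{lemma}
\begin{proof}
Let $H_l=\{a:\lambda'(a)=l\}$ and $B_l=\{a:\lambda'(a)\le l\}$. Then $|B_l|\le k_l$ for all $l\geq0$, and $|H_l|\ge3k_l/4$ for $l\le L$. Let $\Theta_{i,j}$ be the average of $M'$ over $H_i\times H_j$, and let $\tau=16h$. Call a pair $0\le i<j\le L$ \emph{strong} if $k_i\Theta_{i,j}\ge\tau$. Since $\Theta_{i,j}\le1$, this forces $i\ge2$.

If a strong pair exists, choose one with $j$ minimal and, subject to that, $i$ maximal. Otherwise let $i=L$. In both cases no pair $(l,i)$ is strong. Set
\[
W=B_{i-2},\qquad \theta=\frac{\tau}{k_i}=\frac{\tau}{16|W|}.
\]
Put $\delta(a,b)=|M(a,b)-M'(a,b)|$, which is symmetric. Let $Q_a=\sum_c\delta(a,c)^2$ and $Q=\sum_aQ_a=\|M-M'\|^2$. We must bound the sum of $M(a,b)$ over the pairs with $b\in W$ and $a\rhd_\lambda b$. We split these pairs into three groups. If there is no strong pair, only the first group occurs.

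\medskip\noindent\emph{Group 1: $a\in B_{i+2}$.}
We use $M(a,b)\le M'(a,b)_++\delta(a,b)$. Since $|B_{i+2}|\le256|W|$, the Cauchy--Schwarz inequality bounds the sum of the terms $\delta(a,b)$ by $16|W|\sqrt Q\le8|W|(\tau+Q/\tau)$.

Now fix $b\in W$ and consider $\sum_aM'(a,b)_+$. Indices in $B_1$ contribute at most $\tau$, and those with $\lambda'(a)\ge i$ contribute nothing. If $a\in H_l$ with $2\le l<i$, then
\[
M'(a,b)\le M'(a',b)\le M'(a',c)\qquad\text{for all }a'\in H_{l-2},\ c\in H_i.
\]
Hence $M'(a,b)\le\Theta_{l-2,i}<\tau/k_{l-2}$, and $H_l$ contributes at most $16\tau$. There are at most $L-2$ such layers. In total, this group contributes at most $|W|(16\tau L+8Q/\tau)$.

\medskip\noindent\emph{Group 2: $a\notin B_{j+1}$.}
For $c\in H_i$ and $c'\in H_j$ we have $M'(b,a)\ge M'(c,a)\ge M'(c,c')$. So $M'(b,a)\ge\Theta_{i,j}\ge\theta$, and
\[
M(a,b)\le\delta(a,b)-\theta\le\frac{\delta(a,b)^2}{4\theta}.
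\]
This group contributes at most $Q/(4\theta)=4|W|Q/\tau$.

\medskip\noindent\emph{Group 3: $a\in B_{j+1}\setminus B_{i+2}$.}
This group is empty unless $j\ge i+2$. In that case $(i+1,j)$ is not strong, by the maximality of $i$. Consider row averages over the columns in $H_j$. In $M'$, row $b$ has average at least $\Theta_{i,j}\ge\theta$, and row $a$ has average at most $\Theta_{i+1,j}<\theta/4$. In $M$, the average of row $a$ is at least that of row $b$, because $a\rhd_\lambda b$. Therefore, for some $y\in\{a,b\}$, the average of $\delta(y,\cdot)$ over $H_j$ is at least $\theta/3$. Charge the pair $(a,b)$ to such a $y$.

A charged index $y$ satisfies $Q_y\ge|H_j|\theta^2/9\ge k_j\theta^2/12$. Consequently,
\[
\sum_{c\in B_{j+1}}\delta(y,c)\le\sqrt{4k_jQ_y}\le\frac{7Q_y}{\theta}.
\]
In this group $M'(a,b)\le0$, so $M(a,b)\le\delta(a,b)$. The ranges of $a$ and $b$ are disjoint subsets of $B_{j+1}$, so the pairs charged to $y$ have distinct other endpoints in $B_{j+1}$. Summing over $y$, the group contributes at most $7Q/\theta=112|W|Q/\tau$.

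\medskip
Adding the three bounds and dividing by $|W|$ gives $16\tau L+124Q/\tau\le256hL+8Q/h$.
\end{proof}

We now use this rule in a sequential game. Fix a set $\cE$ of length-$n$ sequences of layerings. An \emph{environment} consists of $\lambda=(\lambda_1,\ldots,\lambda_n)\in\cE$ and arbitrary margin matrices $M_1,\ldots,M_n$. In round $t$ the player selects $b_t\in[k]$ and then observes $O_t=(I_t,I'_t,\xi_t)$. Here $(I_t,I_t')$ is a uniformly random ordered pair of distinct indices, and $\xi_t\in\{\pm1\}$ has conditional mean $M_t(I_t,I_t')$. Given the environment, the observations are independent. Call round $t$ \emph{unfit} if $\lambda_t$ does not fit $M_t$, and let $N$ be the number of unfit rounds. Put $\widetilde M_t=0$ in unfit rounds and $\widetilde M_t=M_t$ otherwise.

\begin{lemma}\label{lem:game}
There is a randomized strategy, depending only on $\cE$, such that in every environment
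\[
\E\sum_{t=1}^n\ell_{\lambda_t}(b_t,\widetilde M_t)\le256hLn+\frac{96k^2}{h}\big(\log|\cE|+N\big).
\]
\end{lemma}
\begin{proof}
There are finitely many deterministic strategies, and the difference between the two sides is bounded. By the minimax theorem, it suffices to give, for each finitely supported prior over environments, a strategy that satisfies the inequality on average over that prior.

Fix a prior and a round $t$, and condition on $O_{<t}$. Define
\[
A_\lambda=\E[M_t\mid O_{<t},\lambda],\qquad \widetilde A_\lambda=\E[\widetilde M_t\mid O_{<t},\lambda],\qquad \bar A=\E[M_t\mid O_{<t}].
\]
By convexity, $\lambda_t$ fits $\widetilde A_\lambda$. The player draws an independent sample $\lambda'$ from the posterior of $\lambda$ and selects $b_t$ uniformly from $W(\lambda'_t,\widetilde A_{\lambda'})$. Given $O_{<t}$, this choice is independent of the environment. The linearity of $\ell$ and Lemma~\ref{lem:hedge} therefore give
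\[
\E\,\ell_{\lambda_t}(b_t,\widetilde M_t)=\E\,\ell_{\lambda_t}(b_t,\widetilde A_\lambda)\le256hL+\frac8h\,\E\|\widetilde A_\lambda-\widetilde A_{\lambda'}\|^2 .
\]
Let $\iota_t$ be the mutual information between $\lambda$ and $O_t$ given $O_{<t}$. By Pinsker's inequality, two distributions on $\{\pm1\}$ with means $\mu,\mu'$ have divergence at least $(\mu-\mu')^2/2$. Thus
\[
\E\|A_\lambda-A_{\lambda'}\|^2=2\,\E\|A_\lambda-\bar A\|^2\le4k^2\iota_t .
\]
By Jensen's inequality, $\E\|A_\lambda-\widetilde A_\lambda\|^2\le k^2\Pr[t\text{ is unfit}]$, and the same holds for $\lambda'$. Combining the three terms,
\[
\E\|\widetilde A_\lambda-\widetilde A_{\lambda'}\|^2\le12k^2\big(\iota_t+\Pr[t\text{ is unfit}]\big).
\]
Sum over $t$, and use the chain rule $\sum_t\iota_t\le\log|\cE|$.
\end{proof}

\subsection{Upper bound}
The learner is given in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\fbox{\parbox{0.97\linewidth}{
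\textbf{Training.} For each example $(X,Y^{(0)},Y^{(1)},\sigma)$, build a slate and an observation $(I,I',\xi)$:
\begin{itemize}[nosep]
\item Draw an ordered pair $(I,I')$ of distinct positions in $[k]$ uniformly, and toss a fair coin.
\item On heads, place $(Y^{(0)},Y^{(1)})$ at $(I,I')$ and set $\xi=2\sigma-1$. On tails, place $(Y^{(1)},Y^{(0)})$ there and set $\xi=1-2\sigma$.
\item Fill the other $k-2$ positions with fresh draws from $\piref(\cdot|X)$.
\end{itemize}
\smallskip
\textbf{Inference.}
\begin{itemize}[nosep]
\item Insert the test slate among the training slates at a uniformly random place $t\in[n]$, where $n=m+1$.
\item Form the set $\cE$ of Lemma~\ref{lem:family} for these $n$ slates.
\item Run the strategy of Lemma~\ref{lem:game} on the first $t-1$ observations, and return candidate $b_t$.
\end{itemize}}}
\caption{The hedged selection procedure.}\label{fig:alg}
\end{figure}

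\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Each training slate has the law of a test slate and is independent of $(I,I')$ and of the coin. Averaging over the coin shows that $\xi$ has conditional mean $M(I,I')$, where $M$ is the margin matrix of the slate. The procedure is therefore equal in law to drawing $n$ independent slates, playing the whole game, and evaluating an independent uniformly random round $t$.

Given the slates, consider the environment formed by their margin matrices and a member of $\cE$ that follows $g^*$. Lemma~\ref{lem:regular} gives $\E N\le\rho n$. We apply Lemma~\ref{lem:surrogate} in the fit rounds, the trivial bound $k$ in the unfit rounds, and then Lemma~\ref{lem:game}:
\begin{equation}\label{eq:slate}
\E\sum_aM_t(a,b_t)_+\le C\Big(hL+\frac{k^2}{h}\Big(\frac\Lambda n+\rho\Big)\Big).
\end{equation}

It remains to pass from the slate to a fresh response. For a random slate with margin matrix $M$, let $\mu_b=\E_{Y'}\Delta(X,Y',Y^{(b)})_+$. Given $X$ and $Y^{(b)}$, the variables $M(a,b)_+$ with $a\ne b$ are independent, lie in $[0,1]$, and have mean $\mu_b$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
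\[
\E\exp\Big(\frac{k-1}2\mu_b-\sum_aM(a,b)_+\Big)\le1 .
\]
Summing over $b$ and applying Jensen's inequality shows that the maximum over $b$ of the exponent has expectation at most $\log k$. With \eqref{eq:slate}, $k=h4^L$ and $\rho\le CL16^{-L}$, this yields
\[
\err\le\frac2{k-1}\Big(\log k+\E\sum_aM_t(a,b_t)_+\Big)\le C\Big(\frac L{4^L}+\frac{4^L\,dL\log L\,\log^2(nk)}{n}\Big).
\]
Take the least $L\ge2$ for which the first term is at most $\epsilon/2$. Then $L=O(\log(1/\epsilon))$ and $4^L=O(L/\epsilon)$, so $k=O(\epsilon^{-1}\log^2(1/\epsilon))$. The second term is at most $\epsilon/2$ when $m$ is a sufficiently large constant multiple of $d\epsilon^{-2}\log^5(d/\epsilon)$.
\end{proof}

\subsection{Lower bound}
In each construction below, $\mathcal{D}_X$ and $\piref$ do not depend on the target. Additional unlabeled draws can therefore be treated as internal randomness of the learner.

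Take $d$ preference-shattered triples. The $2d$ points $(x_i,y_i^{(j)})$ are distinct, since otherwise some $v$ would make one point both a winner and a loser. As in \cite{HWX26}, choose $\mathcal{D}_X$ and $\piref$ so that $(X,Y)$ is uniform on these points. Draw $v\in\{0,1\}^d$ uniformly and let $r^*=r_v$. By Definition~\ref{def:dim}, $r_v$ has a coarsening $s_v$ with values $\pm1$ that equals $+1$ on the winners and $-1$ on the losers. At every prompt in the support, the winners have mass $1/2$.

Noiseless comparisons among winners may reveal bits $v_i$ of pairs that were never sampled. For this reason, we count information instead of sampled pairs.

\begin{lemma}\label{lem:necessary}
If $\dpref(\R)\ge8mk$ with $m\ge1$, every learner has $\err\ge1/8$ on some noiseless instance.
\end{lemma}
\begin{proof}
Use the construction above with $d=8mk$. Only the $m$ binary labels depend on $v$, and the bits of $v$ are independent. Hence the mutual informations satisfy $\sum_iI(v_i;S_m)\le I(v;S_m)\le m$. Let $\beta_i=|\E[(-1)^{v_i}\mid S_m]|$. Pinsker's inequality gives $\sum_i\E\beta_i^2\le2m$.

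The test slate is independent of $(v,S_m)$, and its $j$th candidate belongs to a uniformly distributed pair $i_j$. So
\[
\E\,s_v(X,\hat Y)\le\E\max_{j\le k}\beta_{i_j}\le\Big(\sum_{j\le k}\E\beta_{i_j}^2\Big)^{1/2}\le\sqrt{2mk/d}=\tfrac12 .
\]
Thus $\hat Y$ is a loser with probability at least $1/4$, and then $Y'$ beats it with probability at least $1/2$. Some fixed $v$ has error at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Since $d\ge1$, some reward strictly orders two responses at some prompt. Use only this prompt, give the better response mass $2\epsilon$ and the other the remaining mass, and use the noiseless annotator. Then $\err\ge2\epsilon(1-2\epsilon)^k\ge2\epsilon(1-2\epsilon k)$, which forces $k\ge1/(4\epsilon)$.

For the bound on $m$, use the construction above with $\alpha=32\epsilon$ and
\[
p(x,a,b)=\tfrac12\big(1+\alpha s_v(x,a)\big).
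\]
The margin is $\Delta(x,a,b)=\frac\alpha2(s_v(x,a)-s_v(x,b))$, so the annotator is monotone and $\err=\frac\alpha2\Pr[\hat Y\text{ is a loser}]$. Let $c_1=1/1000$. The assumption on $k$ ensures $\alpha\le c_1/\log k$. Suppose also that $m\alpha^2/d\le c_1/\log k$.

Let $Z_i$ be the sum of $2\sigma-1$ over the examples with $(X,Y^{(0)})=(x_i,y_i^{(0)})$, minus the same sum for $(x_i,y_i^{(1)})$. The posterior odds of $v_i=0$ against $v_i=1$ are $\big(\frac{1+\alpha}{1-\alpha}\big)^{Z_i}$. Call pair $i$ \emph{undecided} if $|Z_i|\le1/(4\alpha)$. The odds then lie in $[1/e,e]$, so each endpoint is a loser with posterior probability at least $1/4$.

Given $v$, $Z_i$ is a sum of $m$ independent variables in $[-1,1]$, each with mean $\pm\alpha/d$ and second moment $1/d$. Its mean is at most $1/(8\alpha)$ in absolute value. Bernstein's inequality gives
\[
\Pr[i\text{ is not undecided}]\le2\exp\Big(-\frac1{128(m\alpha^2/d+\alpha/12)}\Big)\le\frac1{2k}.
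\]
With probability at least $1/2$, all test candidates therefore belong to undecided pairs. Hence $\hat Y$ is a loser with probability at least $1/8$, and $\err\ge\alpha/16=2\epsilon$ for some $v$.
\end{proof}

The coin toss of Figure~\ref{fig:alg} turns this sample into a sample from the annotator $(1+\Delta)/2$. So the bound also holds if annotators must satisfy $p(x,a,b)+p(x,b,a)=1$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
Let $\X=[d]$ and $\Y=\{0,1,2\}$. For $v\in\{0,1\}^d$, let $r_v(x,v_x)=2$, $r_v(x,1-v_x)=1$ and $r_v(x,2)=0$. Exactly one pair per prompt can be reversed, so the preference dimension is $d$. Take $X$ and $v$ uniform, and let $\piref(0|x)=\piref(1|x)=\theta:=8\epsilon$. If $m\le d/(4\theta^2)$, then with probability at least $1-2\theta^2m/d\ge1/2$ the sample contains no comparison of $0$ with $1$ at the test prompt. On this event $v_X$ is conditionally uniform, and any output is beaten with probability at least $\theta/2$. So $\err\ge\theta/4=2\epsilon$ for some $v$.
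\end{proof}

\section{Proof of Theorems~\ref{thm:char} and~\ref{thm:rm}}
A reward model must order all responses to a new prompt without knowing which of them $\piref$ produces. We first construct such an order from any class.

\subsection{From comparisons to a scalar reward}

\begin{lemma}\label{lem:score}
For any reward class $V$ and finite list $T$ of triples, there is a random function $f=\mathrm{Score}(V,T):\X\times\Y\to[0,1]$ with the following property. Let $u$ be any triple, and let $N_+$ and $N_-$ count the patterns of $V$ on $(T,u)$ that are positive and negative on $u$. If $N_+\ge1$, then
\[
\Pr[f\text{ is not positive on }u]\le\frac{2N_-}{N_++N_-}.
\]
\end{lemma}
\begin{proof}
Enumerate $\Y=\{y_1,y_2,\ldots\}$. Represent a preorder $\succeq$ on $\Y$ by the function $y\mapsto\sum_j2^{-j}\one[y\succeq y_j]$. It assigns equal values to equivalent elements, and a larger value to $a$ than to $b$ if $a\succeq b$ and $b\not\succeq a$.

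For each pattern $s$ of $V$ on $T$, let $V_s$ be the set of members of $V$ that realize it. At a prompt $x$, write $a\succeq_sb$ if $r(x,a)\ge r(x,b)$ for all $r\in V_s$, and let $\phi_s(x,\cdot)$ represent this preorder. List the patterns in a uniformly random order $s_1,s_2,\ldots$. Compare responses lexicographically by the finite vectors $(\phi_{s_1}(x,y),\phi_{s_2}(x,y),\ldots)$, and let $f(x,\cdot)$ represent the resulting preorder. If there are no patterns, $f$ is constant.

Fix $u=(x,a,b)$. Let $P_+$ and $P_-$ be the sets of patterns $s$ for which some member of $V_s$ is positive, respectively negative, on $u$. Then $|P_\pm|=N_\pm$. If $s\notin P_+\cup P_-$, then $\phi_s$ ties $a$ and $b$. If $s\in P_+\setminus P_-$, then $\phi_s(x,a)>\phi_s(x,b)$. So $f$ is positive on $u$ unless the first listed member of $P_+\cup P_-$ lies in $P_-$. This has probability $N_-/|P_+\cup P_-|\le2N_-/(N_++N_-)$.
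\end{proof}

\subsection{The reward-modeling procedure}
For a class $\G$ and $n\ge2$, the procedure $\mathbb{A}_\G$ receives $2n-1$ triples and is told on which of them a target $g\in\G$ is positive. It discards all the others. Let $S$ be the retained triples among the first $n$, and let $T$ be the remaining retained triples. The output is
\[
f=\mathrm{Score}(V,T),\qquad V=\{r\in\G:\ r\text{ is positive on all of }S\}.
\]

\begin{lemma}\label{lem:pair}
Let the $2n-1$ triples and a test triple $U$ be independent copies of $(X,Y^{(0)},Y^{(1)})$.
\begin{enumerate}[label=(\roman*)]
\item If $\cmp(\G)\le D$ and $D\ge1$, then $\Pr[g\text{ is positive on }U\text{ and }f\text{ is not}]\le CD\log n/n$.
\item Let $\G=\R$ and $g=r^*$. For any fixed upper set $A$ of $r^*$, put $\Gamma=\{(x,a,b):(x,a)\in A,\ (x,b)\notin A\}$. Then
$\Pr[U\in\Gamma\text{ and }f\text{ is not positive on }U]\le Cd\log^3n/n$.
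\end{enumerate}
\end{lemma}
\begin{proof}
In part (i), let $\Gamma$ be the set of all triples on which $g$ is positive. Regard $U$ as triple number $2n$, and let $T^+$ be the retained triples of the second half. Call $r\in\G$ \emph{admissible} if it is positive on $S$ and has no ties on $T^+$.

Hold out a triple $u\in T^+$ and use the rest of $T^+$ as $T$. Since $g$ is admissible, Lemma~\ref{lem:score} applies. It bounds the probability of failure on $u$ by twice the fraction of patterns of $V$ on $T^+$ that are negative on $u$. Summing over $u\in T^+\cap\Gamma$ and using exchangeability,
\begin{equation}\label{eq:loo}
\Pr[U\in\Gamma,\ f\text{ not positive on }U]\le\frac2n\,\E\max_{r\text{ admissible}}\#\{u\in T^+\cap\Gamma:\ r\text{ is negative on }u\}.
\end{equation}
Triples are counted with multiplicity. The maximum is at most $n$, so we may ignore events of probability $O(1/n)$.

We may generate the data by drawing $2n$ numbered triples and then permuting them at random. A fixed set of $s$ numbers avoids the first half with probability at most $2^{-s}$. This gives the following fact.
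\begin{quote}
$(*)$ Given $N$ sets of numbers chosen before the permutation, with probability at least $1-1/n$ each one that avoids the first half has size at most $\log_2(nN)$.
\end{quote}

For (i), Sauer's lemma shows that $\G$ has at most $(2n+1)^D$ patterns on the retained triples. Apply $(*)$ to their sets of negative entries, and use \eqref{eq:loo}.

For (ii), we bound the maximum in \eqref{eq:loo} in three steps.

\medskip\noindent\emph{Step 1: admissible rewards err at few prompts.}
Consider $r\in\R$ with no ties on the retained triples. For each sampled prompt $x$, let $\psi_r(x)$ be the least number of a retained triple at $x$ on which $r$ is negative, or $\infty$ if there is none. Suppose that the functions $\psi_r$ Natarajan-shatter a set of prompts, that is, they realize all choices between two given values $i_x<j_x$ at each of these prompts. The value $i_x$ makes $r$ negative on triple $i_x$, and the value $j_x$ makes it positive there. By Lemma~\ref{lem:dim}(i), the set has size at most $d$.

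Natarajan's lemma \cite[Lemma 29.4]{SSBD14} bounds the size of a class with Natarajan dimension at most $d$, $N$ points and $q$ labels by $N^dq^{2d}$. So there are at most $(2n+1)^{3d}$ functions $\psi_r$. Apply $(*)$ to their sets of finite values. With probability at least $1-1/n$, the triples of $T^+$ on which any one admissible reward is negative involve at most $s=O(d\log n)$ prompts.

\medskip\noindent\emph{Step 2: uniform convergence on few prompts.}
Write $A_x=\{y:(x,y)\in A\}$, and similarly for other sets. Consider all sets
\[
R=\{(x,a,b):\ x\in P,\ a\in A_x\setminus E_x,\ b\in E'_x\setminus A_x\},\qquad |P|\le s,\quad E,E'\in\R_1 .
\]
By Lemma~\ref{lem:dim}(ii) and Sauer's lemma, this family has growth function $\Pi(N)\le(N+1)^{s+2(2d+s)}$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL05} imply that, with probability at least $1-1/n$, the number $N(R)$ of triples of either half that lie in $R$ satisfies
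\begin{equation}\label{eq:vc}
n\Pr(R)\le2N(R)+\kappa\qquad\text{and}\qquad N(R)\le2n\Pr(R)+\kappa
\end{equation}
for all these sets, where $\kappa=C\log(n\Pi(2n))=O(d\log^2n)$.

\medskip\noindent\emph{Step 3: covering the errors by rectangles.}
Assume the events of Steps 1 and 2. Fix an admissible $r$, and let $P$ be its set of at most $s$ prompts from Step 1. For $x\in P$, omitting $x$ from the notation, define
\[
\alpha(y)=\piref\{a\in A:r(a)<r(y)\},\quad E_j=\{y:\alpha(y)>2^{-j}\},\quad F_j=\bigcup_{y\notin E_j}\{a:r(a)<r(y)\}.
\]
Both $E_j$ and the complement of $F_j$ are upper sets of $r$. The set $A\cap F_j$ is the union of a countable chain of sets of mass at most $2^{-j}$, so it has mass at most $2^{-j}$. If $E_j\ne\emptyset$, then $A\setminus E_j=\bigcap_{y\in E_j}\{a\in A:r(a)<r(y)\}$ similarly has mass at least $2^{-j}$.

Let $q=\lceil\log_2n\rceil$. For $1\le j\le q$, and taking unions over $x\in P$, put
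\[
R_j=(A\cap F_{j-1})\times(E_j\setminus A),\quad R'_j=(A\setminus E_j)\times(E_j\setminus A),\quad R_\infty=(A\cap F_q)\times(\Y\setminus A).
\]
All these sets belong to the family of Step 2. The mass bounds give $\Pr(R_j)\le2\Pr(R_j')$ and $\Pr(R_\infty)\le1/n$. On $R_j'$ the target is positive and $r$ is negative, so $R'_j$ contains no triple of the first half. By \eqref{eq:vc}, $n\Pr(R'_j)\le\kappa$. Applying \eqref{eq:vc} again, the second half has at most $5\kappa$ triples in $R_j$ and at most $2+\kappa$ in $R_\infty$.

Finally, let $r$ be negative on $(x,a,b)\in\Gamma$ with $x\in P$. Since $E_0=\emptyset$, either $b\in E_j\setminus E_{j-1}$ for some $1\le j\le q$, or $b\notin E_q$. The triple lies in $R_j$ in the first case and in $R_\infty$ in the second. So the maximum in \eqref{eq:loo} is $O(q\kappa)=O(d\log^3n)$.
\end{proof}

For a binary class, part (i) with $\G=\R$ already answers the learn-and-optimize question of \cite{HWX26} on countable spaces. Two labeled responses supply a noiseless comparison. A union bound over the pairs in the test slate then shows that maximizing $f$ returns a bad response with probability at most $(1-\gamma)^k+Ck^2d\log m/m$.

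\subsection{Guarantees for Best-of-$N$}

\begin{proof}[Proof of Theorem~\ref{thm:rm}(a)]
A noiseless label equals $1$ exactly when $r^*$ is positive on the triple. So we can run $\mathbb{A}_\R$ with $n=\lfloor m/2\rfloor$, and its output $f$ does not depend on $k$. Fix $k$, and take $g^*$ from Lemma~\ref{lem:quantile}. That lemma gives
\[
\err\le2\Pr[g^*(X,Y')>g^*(X,\hat Y)]+1/k .
\]
By symmetry, $Y'$ has a strictly higher score $f$ than all $k$ candidates with probability at most $1/(k+1)$. Otherwise $f(X,Y')\le f(X,\hat Y)$. If in addition $g^*(X,Y')>g^*(X,\hat Y)$, then the event of Lemma~\ref{lem:pair}(ii) occurs for one of the $k$ triples $(X,Y',Y^{(j)})$ and one of the $2J$ upper sets $\{g^*\ge v\}$. A union bound gives $\err\le3/k+CJkd\log^3n/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rm}(b)]
Let $k=\lceil2/\epsilon\rceil$, $\eta=\epsilon/(10k)$ and $K=\lceil1/\eta\rceil$. Define
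\[
q(x,y)=\piref\big(\{b:r^*(x,b)<r^*(x,y)\}\mid x\big),\qquad g=\lfloor Kq\rfloor\in\R_K .
\]
Fix $(x,a)$ with $g(x,a)=v$. The responses worse than $a$ have mass $q(x,a)<(v+1)/K$. They include those with $q<v/K$, which have mass at least $v/K$. Hence, on a random triple $U$, the probability that $r^*$ is positive and $g$ is not is at most $1/K\le\eta$.

By Lemma~\ref{lem:dim}(iii), some $n=\widetilde O(d/\eta^2)$ makes the bound of Lemma~\ref{lem:pair}(i) for $\G=\R_K$ at most $\eta$. Ignore the labels of the first $2n-1$ examples, and run $\mathbb{A}_{\R_K}$ once for every choice of the retained subset. This produces a list $\mathcal{F}$ of at most $2^{2n}$ functions. Define
\[
\mathrm{reg}(f)=\E_U\big[\Delta(U)_+\one[f\text{ is not positive on }U]\big],\qquad
\mathrm{val}(f)=\E_U\big[\Delta(U)\one[f\text{ is positive on }U]\big].
\]
The member $f^\circ\in\mathcal{F}$ built from the triples on which $g$ is positive has $\E\,\mathrm{reg}(f^\circ)\le2\eta$.

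Swapping the two responses preserves the law of $U$ and negates $\Delta(U)$. This gives the two identities
\begin{align*}
\mathrm{val}(f)&=\E\big[\sigma\cdot\mathrm{sign}\big(f(X,Y^{(0)})-f(X,Y^{(1)})\big)\big],\\
\E\Delta(U)_+-\mathrm{val}(f)&=\mathrm{reg}(f)+\E_U\big[\Delta(U)_+\one[f\text{ is negative on }U]\big].
\end{align*}
Let $\hat f\in\mathcal{F}$ maximize the empirical version of the first expression on $O(n/\eta^2)$ further examples. Hoeffding's maximal inequality gives $\E\,\mathrm{val}(\hat f)\ge\E\,\mathrm{val}(f^\circ)-\eta$. The second expression lies between $\mathrm{reg}(f)$ and $2\,\mathrm{reg}(f)$, so $\E\,\mathrm{reg}(\hat f)\le5\eta$.

As in part (a), either $Y'$ strictly outscores all candidates, or $\hat f$ is not positive on $(X,Y',\hat Y)$. Summing over the $k$ possible choices of $\hat Y$,
\[
\err\le\frac1{k+1}+k\,\E\,\mathrm{reg}(\hat f)\le\epsilon .
\]
The total sample size is $\widetilde O(d/\eta^4)=\widetilde O(d/\epsilon^8)$.
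\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:rm}(b) gives (i)$\Rightarrow$(iv). The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii) are immediate, and Lemma~\ref{lem:necessary} gives (ii)$\Rightarrow$(i).
\end{proof}

\section{Discussion}
The preference dimension determines both whether a reward class can be learned from comparisons and, up to logarithmic factors, how many noisy comparisons are needed. Our results are statistical, and we make no claim that the learners are computationally efficient. Several questions remain.

\subsection{Sharper rates}
Our bounds hold in expectation. The exact logarithmic factors and the optimal dependence on a confidence parameter are open. For noiseless preferences, we have determined the rate only for the hardest classes of each dimension.

\subsection{Reward models under noise}
The exponent in Theorem~\ref{thm:rm}(b) has not been optimized. Under the weaker noise assumption of that result, Example~\ref{ex:weak} shows that it cannot be less than $3$. Under \eqref{eq:monotone}, we do not know whether a reward model can match the $\widetilde O(d/\epsilon^2)$ bound of hedged selection.

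\subsection{Intransitive preferences}
All our arguments use the level sets of an underlying reward. Preferences aggregated over a population may contain cycles and need not have such level sets. Which classes of intransitive preferences can be learned for inference-time alignment?

\end{document}
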